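# Stochastic Symmetric Nonnegative Matrix Factorization at the Minimax Rate from One Matrix–Vector Product per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic symmetric nonnegative matrix factorization (SymNMF), a rank-$K$ factorization is sought for the mean of a stream of random $N\times N$ matrices. Lu, Hong and Wang give a mean-square stationarity rate of $O(1/T)$ after $T$ samples, with dimension-dependent constants, for a method that reads and averages entire samples. Variance-reduced gradient methods, which only multiply each sample by a few vectors, have rate $O(T^{-2/3})$. We propose a method that uses any prescribed number $q\ge1$ of matrix–vector products per sample and has rate $O((1+\sqrt K/q)\nu^3/T)$, where $\nu^4$ bounds the fourth moment of the Frobenius norm of a sample. The hidden constant is absolute. We also prove a matching lower bound, for every $q$ and $K$, among methods that do not appreciably increase the objective.

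## 1 Introduction

SymNMF represents a symmetric matrix as $YY^\top$, where $Y\in\mathbb R^{N\times K}$ has nonnegative entries. It is a standard model for clustering a similarity graph [2]. When the graph is observed repeatedly and with noise, the problem becomes

$$\min_{Y\ge0}\ f(Y)=\tfrac12\,\mathbb E\|YY^\top-Z\|_F^2,\tag{1}$$

where the random symmetric matrix $Z$ is available through independent samples.

Lu, Hong and Wang [1] proposed a splitting method for (1), called SNS-SymNMF. Its guarantee depends on how the samples are used.

- With mini-batches, its primal updates multiply each sample by $K$ vectors. The bound on the mean-square optimality gap then has a noise floor, and the best batch size gives $O(T^{-1/2})$ from $T$ samples [1, Theorem 1].
- With a running average of entire samples, the stated rate is $O(1/T)$ [1, Theorem 3]. This main result assumes bounded samples, and its constants depend on $N$ and $K$.

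Similarity matrices are often given implicitly, for example as diffusion operators or kernel transforms. Multiplying by such a matrix is cheap, whereas forming it takes $N$ products. We therefore ask how much of each sample must be seen to obtain the rate $1/T$ without dependence on $N$. The answer is that one product suffices.

**Related Works.** Deterministic SymNMF has convergent splitting, Bregman and projected gradient methods [3–6]. General stochastic proximal and mirror descent methods have mean-square rate $O(T^{-1/2})$ [7, 8]. Variance reduction improves this to $O(T^{-2/3})$ [9], which applies to (1) restricted to a box; see [10] for finite sums without Lipschitz gradients. The exponent $2/3$ is optimal for general smooth stochastic problems, even with stochastic Hessians [11, 12]. A faster rate must therefore use the structure of (1).

For a fixed matrix $A$, $O(m)$ products determine $A$ in spectral norm, or its eigenvalues, to accuracy $O(\|A\|_F/\sqrt m)$ [13, 14]. In our setting, every product may involve a different matrix. Noisy power methods and streaming PCA [15, 16] allow this, but they target leading eigenvectors, which do not determine the stationary points of (1). Covariance estimation from independently compressed samples [17] uses a different measurement model and has a dimension-dependent loss.

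Several ideas below come from earlier work. Randomized range finding is from [13]. Computing a dominant part exactly and probing the remainder is the idea of Hutch++ [18]. Our recursion on a shrinking exceptional subspace resembles the graph decomposition in [19]. The concentration proof combines the Gaussian smoothing of Catoni and Giulini [20] with a small-ball argument in the manner of [21]. The lower bound adapts the van Trees inequality [22], and the analysis of projected gradient steps is standard.

**Contributions of This Paper.**

- We give a sketched aggregation rule that estimates $\mathbb EZ$ with mean-square spectral error $O(\nu^2/T)$ from one product per sample. The bound has no dimensional or logarithmic factor.
- The resulting method has mean-square gap $O((1+\sqrt K/q)\nu^3/T)$. Compared with [1, Theorem 3], it replaces full access by $q\ge1$ products, replaces boundedness by a fourth moment, and removes $N$ from the bound.
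- We prove that this rate is optimal in $T$, $q$, $K$ and $\nu$ simultaneously, for $T$ above a constant multiple of $K^3$. Thus order $\sqrt K$ products per sample are necessary and sufficient to match full access.

Table 1: Guarantees after $T$ Samples

| Method | Products per sample | Mean-square gap |
|---|---|---|
| Mini-batch SNS-SymNMF [1] | $K$ | $O(T^{-1/2})$ |
| Variance reduction on a box [9] | $2K$ | $O(T^{-2/3})$ |
| Aggregate SNS-SymNMF [1] | $N$ (entire sample) | $O(1/T)$, constant depends on $N,K$ |
| This paper | any $q\ge1$ | $\Theta((1+\sqrt K/q)\nu^3/T)$ |

The proofs follow the references, in the supplemental materials.

## 2 Sketched Aggregation for SymNMF

Throughout, $C$ denotes an absolute constant that may change from line to line. Projectors are orthogonal. Gaussian vectors are standard and drawn independently of everything else, unless specified otherwise. Ties among eigenvectors are broken by a fixed measurable rule.

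### 2.1 Main Assumptions

- B1) Sampling: the samples are i.i.d. copies of a random symmetric matrix $Z$ with mean $\bar Z$.
- B2) Fourth moment: $\mathbb E\|Z\|_F^4\le\nu^4$ for a known $\nu>0$.
- B3) Access: each sample may be multiplied by at most $q$ adaptively chosen vectors, and is then discarded.

The assumption $\|Z\|_F\le\mathcal Z$ of [1] implies B2 with $\nu=\mathcal Z$. Full access is the case $q=N$.

### 2.2 The Problem Formulation and the Optimality Gap

We have $\nabla f(Y)=2(YY^\top-\bar Z)Y$. Let $\mathcal N(Y)$ be the normal cone of the nonnegative orthant at $Y$. We measure stationarity by the Frobenius distance

$$\mathcal G(Y)=\operatorname{dist}\big(0,\nabla f(Y)+\mathcal N(Y)\big).$$

We will also bound the gap used in [1], which is

$$\mathcal P(X,Y,\Lambda)=\|Y-\operatorname{proj}_{[0,\tau]}(Y-\nabla_Y\mathcal L)\|_F^2+\|\nabla_X\mathcal L\|_F^2+\|X-Y\|_F^2,$$

where $\mathcal L=\frac12\|XY^\top-\bar Z\|_F^2+\langle Y-X,\Lambda\rangle+\frac\rho2\|Y-X\|_F^2$.

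The point $Y=0$ is always stationary, so a small gap alone is trivial to achieve. We therefore also require the output to be essentially no worse than a given starting point $Y^{(1)}\ge0$. We assume

$$\|Y^{(1)}Y^{(1)\top}\|_F\le2\nu,\tag{2}$$

which holds whenever $f(Y^{(1)})\le f(0)$.

### 2.3 The Framework of Sketched Aggregation

For a Gaussian vector $g$, the matrix $(Zg)g^\top$ is unbiased for $\bar Z$. However, an average of $T$ such matrices can have squared spectral error of order $N\nu^2/T$.

Symmetry removes this loss. In an eigenbasis of $\mathbb EZ^2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, entry $(i,j)$ of the average has variance $O(\lambda_i/T)$. If only the entries with $j\le i$ are kept, every row and column has total variance $O(\nu^2/T)$. The other entries are recovered by reflection.

The eigenbasis must be learned from data, and some directions will be ranked incorrectly. We set those directions aside and treat them in a later round. The subspace set aside shrinks geometrically, and so does the bound on its second moment.

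**Parameters.** Let $T\ge9$. Let $p$ be the largest power of $2$ with $3p-2\le q$. Let $n=4^{\bar r-1}$ be the largest power of $4$ with $9n\le T$. Then $p>q/6$ and $n>T/36$. Set

$$\kappa=2^{13},\qquad n_r=n\,4^{1-r},\qquad d_r=np\,2^{10(1-r)}\qquad(r\ge1).$$

**Splitting a Sample.** Multiply a sample $Z$ by $p-1$ Gaussian vectors, and let $P_Z$ project onto the span of the results. Define

$$W_0=(I-P_Z)Z(I-P_Z).$$

At most $p-1$ further products give $ZP_Z$, and hence the *head* $Z-W_0$. At least $p$ products remain available for $W_0$. When $p=1$, this step is empty and $W_0=Z$.

**Probing.** An *$s$-probe* of a random matrix $W$ takes $s$ fresh independent copies and lists each of them $p$ times, as $W_{(1)},\dots,W_{(m)}$ with $m=sp$. It draws Gaussian vectors $g_t$, computes $y_t=W_{(t)}g_t$, and returns

$$S=\frac1m\sum_{t=1}^m y_ty_t^\top,\qquad H=\frac1m\sum_{t=1}^m y_tg_t^\top.\tag{3}$$

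**Remainders.** Round $r$ produces a symmetric matrix $A_r$ and a projector $P_{r+1}$. With the projectors held fixed, define

$$W_{r+1}=P_{r+1}W_r+(I-P_{r+1})(W_r')^\top P_{r+1},\tag{4}$$

where $W_r$ and $W_r'$ are fresh independent copies.

A copy of $W_r$ is thus a sum of $2^r$ independent copies of $W_0$, each multiplied on both sides by known matrices. Applying it to $p$ vectors costs $p$ products with each of $2^r$ samples. Including the splitting step, each sample is multiplied by at most $3p-2\le q$ vectors, as B3 requires.

### 2.4 Implementation of the Algorithm

**Round 0.** Perform an $n$-probe of $W_0$. Let $A_0$ be the average of the $n$ heads, and let $P_1$ project onto the range of $S$.

**Round $r\ge1$.** If $d_r<1$, set $A_r=P_{r+1}=0$. Otherwise write $d_r=2^J$ and proceed as follows.

1. Perform an $n_r$-probe of $W_r$, and call its first output $S'$. For $0\le j\le J$, let $\Pi_j$ project onto the leading $\min(2^j,N)$ vectors of an ordered eigenbasis of $S'$. Let $\Pi_{J+1}$ project onto $\operatorname{range}\Pi_J+\operatorname{range}P_r$. Put $\Pi_{-1}=0$ and $\Pi_{J+2}=I$.

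2. Set $Q_j=\Pi_j-\Pi_{j-1}$. Set $R_j=\Pi_{j-1}+Q_j/2$ for $j\le J+1$, and $R_{J+2}=\Pi_{J+1}$. Define the block triangular truncation
$$\mathcal T(A)=\sum_{j=0}^{J+2}Q_jAR_j.$$

3. Perform a second $n_r$-probe of $W_r$, obtaining $(S,H)$. Within $\operatorname{range}Q_j$, let $B_j$ project onto the leading $\min(\lfloor2^j/\kappa\rfloor,\operatorname{rank}Q_j)$ eigenvectors of $Q_jSQ_j$.

4. Set $P_{r+1}=\sum_jB_j$ and
$$A_r=(I-P_{r+1})\big(\mathcal T(H)+\mathcal T(H)^\top\big)(I-P_{r+1}).$$

**Algorithm 1: Sketched Aggregation for SymNMF**

1. Input $Y^{(1)}$, $\nu$, $q$ and $T$.
2. Run rounds $0,\dots,\bar r$, and set $\widetilde M=\sum_{r=0}^{\bar r}A_r$.
3. Obtain $M$ by soft-thresholding the eigenvalues of $\widetilde M$ at the least level $\lambda\ge0$ for which $\|M\|_F\le2\nu$.
4. For $t=1,\dots,T$, set
$$Y^{(t+1)}=\Big[Y^{(t)}-\tfrac1{20\nu}\big(Y^{(t)}Y^{(t)\top}-M\big)Y^{(t)}\Big]_+.$$
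5. Output $\widehat Y=Y^{(t+1)}$ for an index $t$ minimizing $\|Y^{(t+1)}-Y^{(t)}\|_F$.

The algorithm uses at most $n+\sum_{r\ge1}2n_r2^r=9n\le T$ samples. The matrix $M$ has rank $O(qT)$. In factored form, the storage is $O(N(qT+K))$, and the arithmetic is linear in $N$ and polynomial in $q,T,K$.

## 3 Convergence Analysis

We measure the error of $M$ in the unitarily invariant norm

$$\|A\|_{(p)}=\Big(\sum_{i\le\min(p,N)}\sigma_i(A)^2\Big)^{1/2},$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. It satisfies

$$\|A\|_2\le\|A\|_{(p)}\le\min\big(\|A\|_F,\sqrt p\,\|A\|_2\big).$$

The analysis has three steps. First, a probe is accurate in all directions of small *observed* variance, even though these directions depend on the probe. Second, the remainders (4) decay fast enough that the errors of the rounds are summable. Third, a bound in $\|\cdot\|_{(p)}$ controls the gradient and objective errors at all iterates simultaneously.

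**Theoretical Results.** The first result concerns the aggregation rule.

**Theorem 1.** *Under B1–B3, for every $N,q\ge1$ and $T\ge9$,*

$$\mathbb E\|M-\bar Z\|_{(p)}^2\le C\nu^2/T.$$

The next theorem is the main result.

**Theorem 2.** *Under B1–B3 and (2), for every $N,K,q\ge1$ and $T\ge9$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal G(\widehat Y)^2\le C\Big(1+\frac{\sqrt K}{q}\Big)\frac{\nu^3}{T},\tag{5}$$

$$\mathbb E\big(f(\widehat Y)-f(Y^{(1)})\big)_+\le C\nu^2\sqrt{\frac{1+K/q}{T}}.\tag{6}$$

*Moreover, let $\widehat\Lambda=(\widehat Y\widehat Y^\top-M)\widehat Y$. For every $\rho>0$ and $\tau\ge\sqrt{6\nu}$, the bound (5) also holds for $\mathbb E\,\mathcal P(\widehat Y,\widehat Y,\widehat\Lambda)$.*

With $q=1$, a total of $O(1+\sqrt K\nu^3\epsilon^{-2})$ products gives $\mathbb E\mathcal G^2\le\epsilon^2$. The bound for variance reduction grows as $\epsilon^{-3}$. If $T$ is not known in advance, running the algorithm on segments of doubling length gives the same guarantees at all times $T\ge9$.

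Finally, (5) cannot be improved.

**Theorem 3.** *Let $N\ge2K$, $q\ge1$ and $T\ge2\cdot10^4K^2$. Consider a possibly randomized method that accesses $T$ samples as in B3 and returns $Y\ge0$. Suppose that*

$$\mathbb E\big(f(Y)-f(Y^{(1)})\big)_+\le10^{-8}\nu^2/K\tag{7}$$

*on every instance satisfying B1, B2 and (2). Then on some such instance, with $\bar Z$ entrywise nonnegative and $\|Z\|_F\le\nu$ almost surely,*

$$\mathbb E\,\mathcal G(Y)^2\ge10^{-4}\Big(1+\frac{\sqrt K}{q}\Big)\frac{\nu^3}{T}.$$

By (6), Algorithm 1 satisfies (7) once $T\ge CK^3$. This gives the following corollary.

**Corollary 1.** *For $N\ge2K$ and $T\ge CK^3$, the minimax value of $\mathbb E\mathcal G^2$ among methods satisfying B3 and (7) is $\Theta((1+\sqrt K/q)\nu^3/T)$, with absolute constants.*

For $q=N$, the upper bound also follows from plain averaging and projected gradient steps. The new content of Theorem 2 is that the same bound holds with $q=\lceil\sqrt K\rceil$, and that a single product loses only the unavoidable factor $\sqrt K$.

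## 4 Conclusion

We have determined the minimax stationarity rate of stochastic SymNMF for every budget of products per sample. One product already gives a dimension-free rate of order $1/T$. The results are theoretical: the absolute constants are large, and no experiments are reported. The method also stores more than the $O(NK)$ numbers kept by stochastic gradient methods. We leave open how far this storage can be reduced.

# Supplemental Materials

## A Accuracy of a Probe

We use two standard facts. The first is the Donsker–Varadhan inequality: for probability measures $\pi'\ll\pi$ and a $\pi'$-integrable function $\Phi$,

$$\int\Phi\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log\int e^\Phi d\pi.\tag{8}$$

The second is symmetrization followed by contraction [23, Lemma 6.3 and Theorem 4.12]. If the $y_t$ are independent square-integrable random vectors, and $\psi$ is $L$-Lipschitz with $\psi(0)=0$, then

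$$\Big\|\sup_{\|u\|\le1}\Big|\sum_t\big(\psi(u^\top y_t)-\mathbb E\psi(u^\top y_t)\big)\Big|\,\Big\|_{L^2}\le4L\Big(\sum_t\mathbb E\|y_t\|^2\Big)^{1/2}.\tag{9}$$

We also use $\mathbb E\|Wg\|^4\le3\|W\|_F^4$ for fixed $W$ and Gaussian $g$.

**Lemma 1.** *Let $W_{(1)},\dots,W_{(m)}$ be fixed $N\times N$ matrices with average $\widetilde W$, and put $\phi=\frac1m\sum_t\|W_{(t)}\|_F^2$. Define $S,H$ by (3). Let $k,\kappa\ge1$, and let $\Pi$ be a fixed projector of rank at most $k$. For the random set*

$$\mathcal U=\{u:\ \|u\|\le1,\ \ u^\top Su\le\kappa\operatorname{Tr}S/k\},$$

*we have*

$$\mathbb E\sup_{u\in\mathcal U}\|\Pi(H-\widetilde W)^\top u\|^2\le C\kappa\phi/m.\tag{10}$$

*In particular, if $P$ projects onto the range of $S$, then*

$$\mathbb E\|(I-P)\widetilde W\|_2^2\le C\phi/m.\tag{11}$$

*Proof.* Assume $\phi>0$, since otherwise there is nothing to prove. Fix $\theta>0$ and let $h(x)=\min(x^2,|x|)$. This function is $2$-Lipschitz and increasing in $|x|$. Since $h(2x)\le4h(x)$, it satisfies

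$$h(x+x')\le4h(x)+4x'^2.\tag{12}$$

*Step 1: an exponential moment.* Fix $u,v\in\mathbb R^N$ and an index $t$. Put $w=\theta W_{(t)}^\top u$ and $\alpha=w^\top v$. The matrix

$$I-wv^\top-vw^\top+2\|v\|^2ww^\top=(I-vw^\top)^\top(I-vw^\top)+\|v\|^2ww^\top$$

is positive semidefinite. A computation in the span of $v,w$ shows that its determinant is

$$(1-\alpha)^2+\|v\|^2\|w\|^2\ge1-2\alpha+2\alpha^2>0.$$

Gaussian integration therefore gives

$$\mathbb E\exp\big((w^\top g_t)(v^\top g_t)-\|v\|^2(w^\top g_t)^2\big)\le(1-2\alpha+2\alpha^2)^{-1/2}\le1+\alpha+h(\alpha).$$

For $|\alpha|\ge1$, the last inequality holds because its left side is at most $1$. For $|\alpha|\le1$, it follows from

$$(1+\alpha+\alpha^2)^2(1-2\alpha+2\alpha^2)=1+\alpha^2+\alpha^4(3+2\alpha+2\alpha^2)\ge1.$$

By independence and $1+x\le e^x$, we obtain $\mathbb Ee^{\Phi(u,v)}\le1$, where

$$\Phi(u,v)=m\theta\,u^\top(H-\widetilde W)v-m\theta^2\|v\|^2u^\top Su-\sum_th(\theta u^\top W_{(t)}v).$$

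*Step 2: smoothing.* Let $\pi$ be the product of centered Gaussian laws with covariances $I/k$ and $\Pi/k$. Put $\Gamma=(\log\int e^\Phi d\pi)_+$. By Fubini's theorem and Markov's inequality, $\Pr(\Gamma>x)\le e^{-x}$ for $x\ge0$. Hence $\mathbb E\Gamma^2\le2$.

Fix a realization of the probe. Take $u\in\mathcal U$ and $v\in\operatorname{range}\Pi$ with $\|v\|\le1$. Let $(u',v')$ have the law $\pi'$ obtained by translating $\pi$ by $(u,v)$. Then $\mathrm{KL}(\pi'\|\pi)\le k$, and

$$\mathbb E_{\pi'}\|v'\|^2\le2,\qquad\mathbb E_{\pi'}u'^\top Su'=u^\top Su+\frac{\operatorname{Tr}S}{k}\le\frac{2\kappa\operatorname{Tr}S}{k}.$$

For any matrix $W$, the variable $u'^\top Wv'$ has mean $u^\top Wv$ and variance

$$\frac{\|Wv\|^2+\|\Pi W^\top u\|^2}{k}+\frac{\|W\Pi\|_F^2}{k^2}\le\frac{3\|W\|_F^2}{k}.$$

Applying (8) and (12), we get, simultaneously for all such $u,v$,

$$\theta u^\top(H-\widetilde W)v\le\frac{4\kappa\theta^2\operatorname{Tr}S+12\theta^2\phi}{k}+\frac4m\sum_th(\theta u^\top W_{(t)}v)+\frac{k+\Gamma}{m}.\tag{13}$$

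*Step 3: the remaining sum.* Define the deterministic function $\mu(u)=\frac1m\sum_t\mathbb Eh(\theta u^\top y_t)$. For fixed $u$, the variable $u^\top y_t$ is centered Gaussian with standard deviation $\|W_{(t)}^\top u\|\ge|u^\top W_{(t)}v|$. Its absolute value is at least its standard deviation with probability greater than $1/4$. Therefore

$$\frac1m\sum_th(\theta u^\top W_{(t)}v)\le4\mu(u).$$

Let $\Delta=\sup_{\|u\|\le1}|\mu(u)-\frac1m\sum_th(\theta u^\top y_t)|$. By (9), $\|\Delta\|_{L^2}\le8\theta\sqrt{\phi/m}$. Since $h(x)\le x^2$, every $u\in\mathcal U$ satisfies $\mu(u)\le\kappa\theta^2\operatorname{Tr}S/k+\Delta$.

Substituting in (13) and taking suprema gives

$$\sup_{u\in\mathcal U}\|\Pi(H-\widetilde W)^\top u\|\le\frac{\theta(20\kappa\operatorname{Tr}S+12\phi)}{k}+\frac{16\Delta}{\theta}+\frac{k+\Gamma}{m\theta}.$$

Minkowski's inequality gives $\|\operatorname{Tr}S\|_{L^2}\le\sqrt3\,\phi$. With $\theta=k/\sqrt{\kappa\phi m}$, the right side has $L^2$ norm at most $178\sqrt{\kappa\phi/m}$. This proves (10).

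For (11), take $\Pi=I$, $k=N$ and $\kappa=1$. Every unit vector $u\in\ker S$ belongs to $\mathcal U$ and satisfies $H^\top u=0$. ∎

## B Proof of Theorem 1

Let $\mathbb E_r$ denote expectation conditional on all rounds before round $r$. For a fresh copy of $W_r$, put

$$\bar W_r=\mathbb E_rW_r,\qquad\phi_r=\mathbb E_r\|W_r\|_F^2,\qquad\omega_r^2=\max\big\{\mathbb E_r\|W_r\|_F^4,\ p\,\mathbb E_r\|W_rW_r^\top\|_F^2\big\}.$$

By (4) and induction, every $\bar W_r$ is symmetric, and

$$\bar W_r-\bar W_{r+1}=(I-P_{r+1})\bar W_r(I-P_{r+1}).\tag{14}$$

In particular, $(I-P_r)\bar W_r(I-P_r)=0$ for $r\ge1$. The two terms of (4) have orthogonal column spaces, so

$$\phi_{r+1}\le2\operatorname{Tr}(P_{r+1}\Sigma_r),\qquad\Sigma_r=\mathbb E_rW_rW_r^\top.\tag{15}$$

**Lemma 2.** *We have $\phi_0\le\omega_0\le C\nu^2$ and $\omega_r\le2^r\omega_0$.*

*Proof.* The first inequality is Jensen's. Next, $\|W_0\|_F\le\|Z\|_F$, and

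$$\mathbb E\big[\|W_0\|_2^2\mid Z\big]\le C\|Z\|_F^2/p.$$

This is trivial for $p=1$. For $p\ge2$, it follows from (11) with $m=p-1$ and all $W_{(t)}=Z$. Since $\|W_0W_0^\top\|_F^2\le\|W_0\|_2^2\|Z\|_F^2$, assumption B2 gives $\omega_0\le C\nu^2$.

With $P=P_{r+1}$, definition (4) gives

$$W_{r+1}^\top W_{r+1}=W_r^\top PW_r+PW_r'(I-P)W_r'^\top P.$$

The trace of the right side is at most $\|W_r\|_F^2+\|W_r'\|_F^2$. Its Frobenius norm is at most $\|W_rW_r^\top\|_F+\|W_r'W_r'^\top\|_F$. Minkowski's inequality yields $\omega_{r+1}\le2\omega_r$. ∎

**Lemma 3.** *Let $1\le r\le\bar r$ and suppose $\operatorname{rank}P_r\le d_r$. Then $\operatorname{rank}P_{r+1}\le d_{r+1}$, and*

$$\mathbb E_r\|A_r-(\bar W_r-\bar W_{r+1})\|_{(p)}^2\le C\phi_r/n_r,\tag{16}$$

$$\mathbb E_r\phi_{r+1}\le\phi_r/512+2\omega_08^{-r}.\tag{17}$$

*Proof.* If $d_r<1$, then $P_r=0$ and $W_r=0$, and all claims are trivial. Otherwise $d_r=2^J$, and

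$$\operatorname{rank}P_{r+1}\le\sum_{j=0}^{J+2}2^j/\kappa\le8d_r/\kappa=d_{r+1}.$$

Write $m=n_rp$.

*Proof of (16).* The range of $Q_{J+2}$ is orthogonal to that of $P_r$, so $Q_{J+2}\bar W_rQ_{J+2}=0$. Hence $\bar W_r=\mathcal T(\bar W_r)+\mathcal T(\bar W_r)^\top$.

Let $\widetilde W$ be the average of the copies used in the second probe. The map $\mathcal T$ is a contraction in Frobenius norm. By (14),

$$\|A_r-(\bar W_r-\bar W_{r+1})\|_{(p)}\le2\|\widetilde W-\bar W_r\|_F+2\sqrt p\,\|(I-P_{r+1})\mathcal T(H-\widetilde W)\|_2.$$

The first norm on the right has conditional second moment at most $\phi_r/n_r$. For the second, orthogonality of the $Q_j$ gives

$$\|(I-P_{r+1})\mathcal T(H-\widetilde W)\|_2^2\le\sum_j\|(Q_j-B_j)(H-\widetilde W)R_j\|_2^2.\tag{18}$$

Each $R_j$ is a symmetric contraction of rank at most $2^j$. By the choice of $B_j$, every unit vector $u\in\operatorname{range}(Q_j-B_j)$ satisfies

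$$u^\top Su\le\frac{\operatorname{Tr}(Q_jSQ_j)}{\lfloor2^j/\kappa\rfloor+1}\le\kappa2^{-j}\operatorname{Tr}(Q_jSQ_j).$$

Condition further on the first probe and on the copies $W_{(t)}$ of the second. Apply Lemma 1 to the matrices $Q_jW_{(t)}$, with $k=2^j$ and $\Pi$ the projector onto $\operatorname{range}R_j$. Term $j$ of (18) then has expectation at most $C\kappa m^{-2}\sum_t\|Q_jW_{(t)}\|_F^2$.

Summing over $j$ and removing the extra conditioning bounds the expectation of (18) by $C\kappa\phi_r/(n_rp)$. Since $\kappa$ is absolute, (16) follows.

*Proof of (17).* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S'$, extended by zeros. We have $B_0=B_1=0$. For $2\le j\le J+2$, the range of $B_j$ is orthogonal to that of $\Pi_{j-2}$. Using $\sum_{i\ge0}2^i\lambda_{2^i}\le2\sum_l\lambda_l$, we get

$$\operatorname{Tr}(P_{r+1}S')\le\sum_{j\ge2}\frac{2^j}{\kappa}\lambda_{2^{j-2}}\le\frac8\kappa\operatorname{Tr}S'.$$

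Thus (15) and the Cauchy–Schwarz inequality give

$$\phi_{r+1}\le\frac{\operatorname{Tr}S'}{512}+2\sqrt{d_{r+1}}\,\|S'-\Sigma_r\|_F.$$

We have $\mathbb E_r\operatorname{Tr}S'=\phi_r$. Conditioning on the copies in the first probe splits the variance of $S'$ into a Gaussian part and a sampling part:

$$\mathbb E_r\|S'-\Sigma_r\|_F^2\le\frac{3\,\mathbb E_r\|W_r\|_F^4}{m}+\frac{\mathbb E_r\|W_rW_r^\top\|_F^2}{n_r}\le\frac{4\omega_r^2}{m}.$$

Finally, $\sqrt{d_{r+1}/m}=16^{-r}/2$. By Lemma 2, $4\omega_r\sqrt{d_{r+1}/m}\le2\omega_08^{-r}$, which proves (17). ∎

*Proof of Theorem 1.* We have $\operatorname{rank}P_1\le np=d_1$, so Lemma 3 applies in every round. By (15), $\phi_1\le2\omega_0$. Induction with (17) gives

$$\mathbb E\phi_r\le4\omega_08^{1-r},\qquad1\le r\le\bar r+1.\tag{19}$$

Since $\bar Z=\mathbb EA_0+\bar W_0$,

$$\widetilde M-\bar Z=(A_0-\mathbb EA_0)-(\bar W_0-\bar W_1)+\sum_{r=1}^{\bar r}\big(A_r-(\bar W_r-\bar W_{r+1})\big)-\bar W_{\bar r+1}.$$

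We bound the second moment of each term in the norm $\|\cdot\|_{(p)}$.

- A head has Frobenius norm at most $\|Z\|_F$, so the first term contributes at most $\nu^2/n$.
- Let $\widetilde W$ average the copies in round 0. By (14), the norm of the second term is at most $\|\widetilde W-\bar W_0\|_F+\sqrt p\,\|(I-P_1)\widetilde W\|_2$. By (11), applied conditionally on the copies, it contributes at most $C\nu^2/n$.
- By (16) and (19), summand $r$ contributes at most $C2^{-r}\nu^2/n$.
- The last term contributes at most $\mathbb E\phi_{\bar r+1}\le4\omega_08^{-\bar r}\le\omega_0/n$.

By Minkowski's inequality, $e=\|\widetilde M-\bar Z\|_{(p)}$ satisfies $\mathbb Ee^2\le C\nu^2/T$.

It remains to treat the thresholding. By separating its $p$ eigenvalues of largest modulus, any symmetric $E$ can be written as a sum of symmetric matrices

$$E=E_1+E_2,\qquad\|E_1\|_F=\|E\|_{(p)},\qquad\|E_2\|_2\le\|E\|_{(p)}/\sqrt p.\tag{20}$$

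If $e>\nu$, then $\|M-\bar Z\|_{(p)}\le3\nu\le3e$.

If $e\le\nu$, apply (20) to $\widetilde M-\bar Z$. By Weyl's inequality, the ordered eigenvalues of $\widetilde M$ are within $e/\sqrt p$ of those of $\bar Z+E_1$, whose Frobenius norm is at most $2\nu$. The threshold therefore satisfies $\lambda\le e/\sqrt p$. Hence $\|M-\widetilde M\|_{(p)}\le e$.

In both cases $\|M-\bar Z\|_{(p)}\le3e$, and the theorem follows. ∎

## C Proof of Theorem 2

Let $F(Y)=\frac12\|YY^\top-M\|_F^2$.

**Lemma 4.** *The output satisfies $F(\widehat Y)\le F(Y^{(1)})$, $\|\widehat Y\widehat Y^\top\|_F\le6\nu$, and*

$$\operatorname{dist}^2\big(0,\nabla F(\widehat Y)+\mathcal N(\widehat Y)\big)\le C\nu^3/T.$$

*Proof.* By (2), $F(Y^{(1)})\le8\nu^2$. Consider an iterate $Y$ with $F(Y)\le8\nu^2$, and put $R=YY^\top-M$. Then $\|R\|_F\le4\nu$ and $\|Y\|_2^2\le\|YY^\top\|_F\le6\nu$.

The next iterate is $Y^+=Y+D=[Y-\nabla F(Y)/(40\nu)]_+$. The properties of the projection give

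$$\|D\|_F\le\frac{\|\nabla F(Y)\|_F}{40\nu}\le\frac{\sqrt{6\nu}}5,\qquad\langle\nabla F(Y),D\rangle\le-40\nu\|D\|_F^2.$$

Expanding the quartic,

$$\begin{aligned}F(Y^+)-F(Y)&=\langle\nabla F(Y),D\rangle+\langle R,DD^\top\rangle+\tfrac12\|YD^\top+DY^\top+DD^\top\|_F^2\\&\le\big(-40+4+3(11/5)^2\big)\nu\|D\|_F^2\le-20\nu\|D\|_F^2.\end{aligned}$$

By induction, these bounds hold at every iterate. Summing them shows that the shortest step has $\|D\|_F^2\le2\nu/(5T)$.

Put $R^+=Y^+Y^{+\top}-M$. Then $\|R^+-R\|_F\le2\sqrt{6\nu}\,\|D\|_F$, so

$$\|\nabla F(Y^+)-\nabla F(Y)\|_F=\|2R^+D+2(R^+-R)Y\|_F\le32\nu\|D\|_F.$$

Since $-\nabla F(Y)-40\nu D\in\mathcal N(Y^+)$, the distance in the lemma is at most $72\nu\|D\|_F$. ∎

*Proof of Theorem 2.* Put $E=M-\bar Z$. Any $Y\in\mathbb R^{N\times K}$ with $\|YY^\top\|_F\le6\nu$ has $\|Y\|_2^2\le6\nu$ and $\|Y\|_F^2\le6\sqrt K\nu$. For all such $Y$, (20) gives

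$$\|EY\|_F^2\le12\nu\Big(1+\frac{\sqrt K}p\Big)\|E\|_{(p)}^2,\qquad|\langle E,YY^\top\rangle|\le6\nu\Big(1+\sqrt{\frac Kp}\Big)\|E\|_{(p)}.\tag{21}$$

We have $\nabla f(Y)=\nabla F(Y)+2EY$. Thus (5) follows from Lemma 4, (21), Theorem 1 and $p>q/6$.

Similarly, $f(Y)-F(Y)$ equals $\langle E,YY^\top\rangle$ plus a term independent of $Y$. Together with $F(\widehat Y)\le F(Y^{(1)})$, this gives (6).

At $(\widehat Y,\widehat Y,\widehat\Lambda)$ we have $\nabla_X\mathcal L=E\widehat Y$ and $\nabla_Y\mathcal L=\nabla f(\widehat Y)-E\widehat Y$. The entries of $\widehat Y$ are at most $\sqrt{6\nu}\le\tau$, so $\widehat Y=\operatorname{proj}_{[0,\tau]}(\widehat Y+V)$ for every $V\in\mathcal N(\widehat Y)$. Nonexpansiveness of the projection gives

$$\mathcal P(\widehat Y,\widehat Y,\widehat\Lambda)\le\big(\mathcal G(\widehat Y)+\|E\widehat Y\|_F\big)^2+\|E\widehat Y\|_F^2.$$

The last claim now follows from (5), (21) and Theorem 1. ∎

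## D Proof of Theorem 3

**Lemma 5.** *Let $d,\ell,T$ be positive integers, $b>0$, and $a^2=b^2/(T\ell)$. Let $\Theta\in[0,2a]^d$ have independent coordinates with density $a^{-1}\sin^2(\pi x/(2a))$. Independently, let $\Xi_1,\dots,\Xi_T\in\mathbb R^d$ be i.i.d. with density proportional to $(1-\|x\|^2/b^2)_+^{2d}$. Suppose a method observes, in order, at most $\ell$ adaptively chosen linear functionals of each $\Theta+\Xi_t$. Then every bounded estimator based on these observations satisfies*

$$\mathbb E\|\widehat\Theta-\Theta\|^2\ge da^2/20.$$

*Proof.* Condition on the internal randomness of the method. Let $\zeta_0$ be the gradient of the log prior density at $\Theta$. Direct integration gives $\mathbb E\|\zeta_0\|^2=\pi^2d/a^2$.

The location score of sample $t$ is $\zeta_t=4d\,\Xi_t/(b^2-\|\Xi_t\|^2)$. Since $\|\Xi_t\|^2/b^2$ has the $\mathrm{Beta}(d/2,2d+1)$ law,

$$\mathbb E\|\zeta_t\|^2=\frac{16d^2}{b^2}\cdot\frac{5d}{8(2d-1)}\le\frac{10d^2}{b^2}.$$

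Both densities are $C^1$ with compact support, and $\widehat\Theta$ is a function of the vectors $\Theta+\Xi_t$. Integration by parts in $\Theta$, with these vectors fixed, gives

$$\mathbb E\Big\langle\widehat\Theta-\Theta,\ \zeta_0+\sum_{t=1}^T\zeta_t\Big\rangle=d.\tag{22}$$

By orthogonalizing the queries and adding queries if needed, we may assume that exactly $\ell'=\min(\ell,d)$ orthonormal functionals are observed for each sample. Complete them to an orthonormal basis by a fixed rule. Let $\xi_t$ be the coordinate vector of $\Xi_t$ in that basis.

Given $\Theta$, the earlier samples and the coordinates already revealed, the rest of $\Xi_t$ is rotation invariant in the orthogonal complement of the directions used. Its radial law depends only on the norm of the revealed coordinates. Revealing one coordinate at a time therefore shows that the $\xi_t$ are i.i.d. with the law of $\Xi_1$, and are independent of $\Theta$.

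Let $\zeta_t^o$ be the projection of $\zeta_t$ onto the observed directions. Symmetry of the coordinates gives $\mathbb E\|\zeta_t^o\|^2\le10\ell d/b^2$.

Reversing the signs of the last $d-\ell'$ coordinates of $\xi_t$ preserves the joint law and all observations, and negates $\zeta_t-\zeta_t^o$. This has two consequences:

- We may replace $\zeta_t$ by $\zeta_t^o$ in (22).
- Like $\zeta_t$, the vector $\zeta_t^o$ has mean zero given $\Theta,\Xi_1,\dots,\Xi_{t-1}$. So $\zeta_0,\zeta_1^o,\dots,\zeta_T^o$ are orthogonal in $L^2$.

The Cauchy–Schwarz inequality now gives

$$d^2\le\mathbb E\|\widehat\Theta-\Theta\|^2\Big(\frac{\pi^2d}{a^2}+\frac{10T\ell d}{b^2}\Big)\le\frac{20d}{a^2}\,\mathbb E\|\widehat\Theta-\Theta\|^2.\qquad∎$$

*Proof of Theorem 3.* Set $b=\nu/4$ and $\delta=1/100$. We use two families of instances, with $\Theta$, $\Xi$ and $a$ as in Lemma 5. Matrices are padded with zeros to the required size.

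*Family I.* Let $d=K^2$, $\ell=2qK$ and $s=\nu/(2\sqrt K)$. Regard $\Theta$ and $\Xi$ as $K\times K$ matrices, and set

$$Z=\begin{pmatrix}sI_K&(\Theta+\Xi)^\top\\\Theta+\Xi&0\end{pmatrix},\qquad Y^{(1)}=\begin{pmatrix}\sqrt s\,I_K\\0\end{pmatrix}.$$

A product with $Z$ reveals at most $2K$ linear functionals of $\Theta+\Xi$. Here $da^2=K\nu^2/(32qT)$.

*Family II.* Let $d=\ell=1$ and $s=\nu/2$. The only nonzero entries of $Z$ and $Y^{(1)}$ are $Z_{11}=s+\Theta+\Xi$ and $Y^{(1)}_{11}=\sqrt s$. Here $da^2=\nu^2/(16T)$.

In both families, $\|\Theta\|_F^2\le4da^2\le\nu^2/16$ and $\|\Xi\|_F\le\nu/4$. Hence $\|Z\|_F\le\nu$. The mean $\bar Z$ is entrywise nonnegative, and (2) holds.

The assumption $T\ge2\cdot10^4K^2$ gives $\frac12\|Y^{(1)}Y^{(1)\top}-\bar Z\|_F^2\le\delta^2s^2/4$. Let $\mathcal E$ be the event $\|YY^\top-\bar Z\|_F\le\delta s$. Outside $\mathcal E$,

$$f(Y)-f(Y^{(1)})>\frac{\delta^2s^2}4\ge\frac{\delta^2\nu^2}{16K}.$$

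By (7) and Markov's inequality, $\Pr(\mathcal E^c)\le0.0016$.

We claim that $Y$ determines an estimator $\widehat\Theta$ such that, on $\mathcal E$,

$$\|\widehat\Theta-\Theta\|_F\le\mathcal G(Y)/\sqrt s+4\delta\|\Theta\|_F.\tag{23}$$

Write $G=Y^\top Y$.

*Proof of (23) for Family I.* Let $U$ and $V$ be the first two $K\times K$ blocks of $Y$, and take $\widehat\Theta=VU^\top$. On $\mathcal E$ we have $\|UU^\top-sI\|_2\le\delta s$, and the rows of $Y$ below $U$ form a matrix of squared spectral norm at most $\delta s$. Since $U$ is square, $\|G-sI\|_2\le2\delta s$.

The $V$-block of $\nabla f(Y)$ is $2(VG-\Theta U)$. The matrix $V^*=\Theta U/s$ is nonnegative, so replacing $V$ by $V^*$ keeps $Y$ feasible. The definition of $\mathcal G$ then implies

$$2\langle VG-\Theta U,\ V-V^*\rangle\le\mathcal G(Y)\|V-V^*\|_F.$$

Since $VG-\Theta U=(V-V^*)G+V^*(G-sI)$, it follows that

$$(1-2\delta)s\|V-V^*\|_F\le\tfrac12\mathcal G(Y)+2\delta s\|V^*\|_F.$$

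Now use $\|U\|_2^2\le(1+\delta)s$ and $\widehat\Theta-\Theta=(V-V^*)U^\top+\Theta(UU^\top/s-I)$. These give

$$\|\widehat\Theta-\Theta\|_F\le\frac{\sqrt{1+\delta}}{2(1-2\delta)}\,\frac{\mathcal G(Y)}{\sqrt s}+\Big(\frac{2\delta(1+\delta)}{1-2\delta}+\delta\Big)\|\Theta\|_F,$$

which implies (23).

*Proof of (23) for Family II.* Let $x^\top$ be the first row of $Y$. Take $\widehat\Theta=x^\top Gx/\|x\|^2-s$, or $\widehat\Theta=0$ if $x=0$. Elements of $\mathcal N(Y)$ vanish on the support of $Y$. Pairing the first row of the gradient with $x$ therefore gives

$$2\big|x^\top Gx-(s+\Theta)\|x\|^2\big|\le\mathcal G(Y)\|x\|.$$

On $\mathcal E$ we have $\|x\|^2\ge(1-\delta)s$, and (23) follows.

*Conclusion.* Clip $\widehat\Theta$ to $[0,2a]^d$. This preserves (23), and makes the squared error at most $4da^2$ everywhere. Lemma 5 yields

$$\frac{da^2}{20}\le\frac2s\,\mathbb E\mathcal G(Y)^2+128\delta^2da^2+4(0.0016)\,da^2.$$

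Hence $\mathbb E\mathcal G(Y)^2\ge0.015\,s\,da^2$, where the expectation includes $\Theta$. Some fixed value of $\Theta$ satisfies the same bound.

Finally, $s\,da^2$ equals $\sqrt K\nu^3/(64qT)$ in Family I and $\nu^3/(32T)$ in Family II. The larger of the two resulting bounds is at least their average, which exceeds $10^{-4}(1+\sqrt K/q)\nu^3/T$. ∎
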